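# Recycling Particles with Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bootstrap particle filter, multilevel or not, draws and weights new particles whenever an observation arrives. We ask whether this is necessary when the signal can only be simulated. The answer depends on whether the weights may be negative. We assume strong mixing, and observations that take finitely many values or enter the likelihood smoothly. We construct a list of $\varepsilon^{-o(1)}$ artificial observation records such that the filter for any record is within $\varepsilon$ of a signed combination of the filters for the listed ones. Neither the list nor the coefficients depend on the model. Running the multilevel bootstrap particle filter once on each listed record gives particles that serve for all times and all data. The total cost in simulations and likelihood evaluations is $\varepsilon^{-\max(2,\kappa)-o(1)}$, where one evaluation of accuracy $\varepsilon$ costs $\varepsilon^{-\kappa}$. For binary observations and $\kappa\le2$, the optimal total cost is $\varepsilon^{-2-\Theta(1/\log\log(1/\varepsilon))}$. With non-negative weights, $T$ observations require at least of order $\varepsilon^{-2}\min(T,\varepsilon^{-s})$ evaluations, where $s>0$ depends on the mixing constant and can be arbitrarily large.

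## 1. Introduction

Particle filters [10] track the state of a hidden Markov model (HMM) with a weighted random sample. Every weight requires an evaluation of the likelihood, and these evaluations can dominate the cost. This happens, for example, when
$$Y=h(X)+V$$
and computing $h$ means solving a differential equation. For such models, Heine and Burrows [12] introduced the multilevel bootstrap particle filter (MLBPF). It weights most particles with a cheap approximation of the likelihood, and corrects the result with a few particles that carry differences between successive approximations. Some weights are then negative, which Heine and Burrows regard as a source of flexibility.

The MLBPF lowers the price of an observation, but the price is still paid at every observation, although the model never changes. This suggests the following question.

> Can one finite set of particles, generated once, be reweighted so as to follow every observation sequence forever? How expensive must it be, and does it matter whether the weights may be negative?

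If the transition density of the signal is available, it can be used to reweight old particles. A bootstrap algorithm can only simulate the signal. On a general state space, all it knows about a particle is how the particle was produced and what its likelihood is. The obvious way to recycle is then to use the forgetting property of the filter, and to store a separate sample for every possible sequence of the last $O(\log(1/\varepsilon))$ observations. Even for binary observations, this costs a power of $1/\varepsilon$ more than a single update.

We show that a polynomial loss is unavoidable with non-negative weights. In fact, over a polynomially long horizon, such weights cannot save more than a constant factor over the classical bootstrap particle filter (BPF). Signed weights remove the polynomial loss, and filtering forever then has the same cost exponent as one multilevel Monte Carlo estimate.

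### 1.1. Formal problem statement

A *model* consists of an initial law $\pi_0$ and a Markov kernel $K$ on a measurable space $\mathbb X$, a likelihood $g:\mathbb X\times\mathbb Y\to(0,\infty)$, and approximations $g^0,g^1,\ldots$ of $g$. A *record* is a finite sequence $u=(y_0,\ldots,y_n)$ of observations, and $\mathbb U$ is the set of all records. We write $\widehat\pi[u]$ for the conditional law of $X_n$ given $u$. For a fixed record we use the notation of [12]: $g_t=g(\cdot,y_t)$, $g^\ell_t=g^\ell(\cdot,y_t)$ and
$$\widehat\pi_t(\varphi)=\frac{\pi_t(g_t\varphi)}{\pi_t(g_t)},\qquad \pi_{t+1}=\widehat\pi_tK .$$
A *test function* is a measurable $\varphi:\mathbb X\to[-1,1]$, and $\|\mu\|$ is the supremum of $|\mu(\varphi)|$ over test functions.

An *algorithm* has access to the model through three kinds of calls, whose arguments it may choose adaptively and at random:

- a draw from $\pi_0$, at cost $1$;
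- a draw from $K(x,\cdot)$, at cost $1$;
- an evaluation of $g^\ell(x,y)$, at cost $2^{\kappa\ell}$, where $\kappa>0$ is fixed.

Given a record of length $T$, it returns finitely supported signed measures $\mu_0,\ldots,\mu_{T-1}$. It is *$\varepsilon$-accurate* on the record if
$$\mathbb E\,|\mu_n(\varphi)-\widehat\pi_n(\varphi)|^2\le\varepsilon^2\tag{1}$$
for all $n<T$, all test functions, and all models in the class specified in Section 2. Thus, as in [12], the target is the measure rather than a particular integral.

We require that the number of calls, the total number of atoms and the norms $\|\mu_n\|$ be bounded by a finite number $Q$ that does not depend on the model. This number may depend arbitrarily on $\varepsilon$ and $T$, and it does not enter our lower bounds. Only calls are counted as cost. Arithmetic is discussed in Section 6.1.

Throughout, $\Lambda=\log(1/\varepsilon)$. The positive constants $C$ and $c$, and the thresholds implicit in "small $\varepsilon$" and "large $T$", depend only on the class of models.

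### 1.2. Literature review and the organisation of the paper

Multilevel Monte Carlo is due to Heinrich [13] and Giles [8]. For the MLBPF, [12] proves a law of large numbers and a central limit theorem at fixed times, and leaves open both long-term stability and a complexity theorem. Other multilevel filters, from [16] to the recent [2, 23], also aim to reduce the cost of each assimilation step. Under strong mixing the BPF has error $O(N^{-1/2})$ uniformly in time [5, 6], so it achieves (1) with $O(T\varepsilon^{-2})$ exact evaluations. Gerber [7] shows that it nevertheless makes large errors infinitely often, and that sequential quasi-Monte Carlo avoids this in a one-dimensional linear Gaussian example.

Moving work offline is an old idea. It appears in the Wiener chaos filter of [18], in quantisation filters [19], in Rust's random grids for dynamic programming [20], and in amortised neural filters such as [4]. These methods rely on transition densities, on regularity in the state variable, or on a trained parametric family. None of these is available here.

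The closest precedent for our interpolation formula is in observable operator models [15, 17]. There the conditional law given any history is a linear combination of the laws given a few basis histories. The rank is assumed to be small, and the basis and coefficients depend on the model. Golowich, Liu and Shetty [9] observe empirically that linear relations between histories, for logits, persist across language models. We assume no bound on the rank, and we prove that one basis and one set of coefficients work for all models in the class. We have found no earlier result of this kind, and no earlier lower bounds for recycling particles. A different obstruction to non-negativity, concerning exact unbiasedness, is studied in [14].

Several tools are borrowed. Lemma 1 is a quantitative variant of the argument of Cohen and DeVore [3] on widths under holomorphic maps. Lemma 2 is the classical maximal determinant argument, known also through barycentric spanners [1]. Complex perturbations of filters are used in [11, 22], and the random relabelling in Lemma 4 follows the idea of generic group lower bounds [21].

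Section 2 describes the algorithm. Section 3 proves the interpolation formula, Section 4 the complexity theorem and Section 5 the lower bounds. Section 6 discusses limitations.

## 2. Recycled Multilevel Bootstrap Particle Filter

The MLBPF rests on a signed decomposition of the filter over approximation levels. We add a second signed decomposition, this time over records:
$$\widehat\pi[u]\approx\sum_{j=1}^r c_j(u)\,\widehat\pi[u_j].\tag{2}$$
Since the algorithm cannot learn $K$, the records $u_j$ and the coefficients $c_j$ have to work for all models at once.

To see why such relations can exist, take a model with $d$ states and $B$ observation symbols. The unnormalised filter is obtained from a product of $n$ matrices chosen from a list of $B$. The entries of this product are polynomials of degree $n$ in $Bd^2$ variables. There are exponentially many records of length $n$ but only polynomially many monomials, so these products satisfy many linear relations that hold in every such model. The work in Section 3 is to allow infinitely many states and to include the normalisation.

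### 2.1. Algorithm

We use the MLBPF with levels $\ell_0\le\ell\le L$ and sample sizes $N_\ell=4^{L-\ell}$. Put $\Delta g_t^{\ell_0}=g_t^{\ell_0}$ and $\Delta g^\ell_t=g_t^\ell-g_t^{\ell-1}$ for $\ell>\ell_0$.

**Algorithm 1** (MLBPF on a record $y_0,\ldots,y_n$). Set $A_{-1}=1$. For $t=0,\ldots,n$:

1. Generate $N_\ell$ particles for each level, independently given the past. At $t=0$, draw $\xi^i_0\sim\pi_0$ and set $s_0^i=1$. At $t>0$, choose a parent $j$ with probability $|W^j_{t-1}|/A_{t-1}$, draw $\xi_t^i\sim K(\xi^j_{t-1},\cdot)$, and set $s^i_t=\operatorname{sgn}W^j_{t-1}$. If $A_{t-1}=0$, choose the parent arbitrarily.
2. Give a particle of level $\ell$ the weight $W_t^i=A_{t-1}s_t^i\,\Delta g^\ell_t(\xi_t^i)/N_\ell$. Set $\gamma_t=\sum_iW_t^i\delta_{\xi^i_t}$ and $A_t=\sum_i|W_t^i|$.

Return $\gamma_n/\gamma_n(1)$ if $\gamma_n(1)\ge A_n/6>0$, and $\delta_{\xi^1_n}$ otherwise.

Apart from the final safeguard, this is the algorithm of [12] read off before resampling. The two rules for assigning signs agree whenever the particles are distinct.

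**Algorithm 2** (Recycled MLBPF).

1. *Offline.* Run Algorithm 1 on each of the records $u_1,\ldots,u_r$ of Theorem 1 below. Call the outputs $\mu^1,\ldots,\mu^r$.
2. *Online.* When the record observed so far is $u$, return $\mu[u]=\sum_jc_j(u)\mu^j$.

*Remark 1.* The online phase makes no calls. The particles never move, and only the $r$ coefficients change.

We end the section by specifying the class of models. Fix a number $\Gamma>1$, a countable set $\mathbb A$, functions $b_a:\mathbb Y\to[-1,1]$ and numbers $\sigma_a>0$, $a\in\mathbb A$, such that
$$\Sigma_\beta:=\sum_{a\in\mathbb A}\sigma_a^\beta<\infty\quad\text{for all }\beta>0 .$$
The class consists of all models that satisfy the following three assumptions.

**Assumption 1.** For some probability measure $\nu$, we have $\pi_0(\mathrm dx)=p_0(x)\nu(\mathrm dx)$ and $K(x,\mathrm dx')=k(x,x')\nu(\mathrm dx')$. The measurable functions $p_0$, $k$ and $g$ take values in $[\Gamma^{-1},\Gamma]$.

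**Assumption 2.** We have $g(x,y)=\sum_ab_a(y)G_a(x)$ for some measurable functions with $|G_a|\le\sigma_a$.

**Assumption 3.** For all $y$ and $\ell$, we have $\|g^\ell(\cdot,y)-g(\cdot,y)\|_{L^2(\nu)}\le2^{-\ell}$.

The algorithm does not know $\nu$, $k$ or the $G_a$, and no regularity in $x$ is assumed. We write $\rho=(1-\Gamma^{-2})^{1/2}$.

*Remark 2.* For finite $\mathbb Y$ we always take $\mathbb A=\mathbb Y$, $b_a=\mathbb I_{\{a\}}$ and $\sigma_a=\Gamma$, so that Assumption 2 is automatic. For compact $\mathbb Y\subset\mathbb R^p$ it holds if, on a neighbourhood of $\mathbb Y$, each $y$-derivative of $g$ has a prescribed bound uniform in $x$. To see this, multiply by a cutoff and expand in a Fourier series. This covers $Y=h(X)+V$ with Gaussian noise, bounded observations and any measurable $h$ with a prescribed bound.

## 3. Universal Interpolation Formula

**Theorem 1.** *For small $\varepsilon$ there are records $u_1,\ldots,u_r$ of length at most $C\Lambda$, and functions $c_j:\mathbb U\to[-2,2]$ with $\sum_jc_j=1$, such that*
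$$\Big\|\widehat\pi[u]-\sum_{j=1}^rc_j(u)\,\widehat\pi[u_j]\Big\|\le\varepsilon$$
*for every record $u$ and every model satisfying Assumptions 1 and 2. Here $r=\varepsilon^{-o(1)}$. If $\mathbb Y$ is finite, then $r\le\exp(C\Lambda/\log\Lambda)$.*

The proof represents $\widehat\pi[u](\varphi)$ as $f_u(\theta)$, where the function $f_u$ depends only on the record and the point $\theta$ only on the model and $\varphi$. To construct $\theta$, we split the transition operator into a part of rank $d$ and a remainder of norm $O(d^{-1/2})$. Discarding the remainder would require $d$ to be a power of $1/\varepsilon$, which gives far too many parameters. We therefore keep $d$ small and retain the remainder exactly, through its effect between successive passages through the low-rank part.

Fix $d\ge1$ and put $D=d+3$. For a word $w\in\mathbb A^m$, $m\ge1$, write $|w|=m$ and $\sigma_w=\prod_i\sigma_{w_i}$. An *array* is a family $\theta=(\theta_w)$ of complex $D\times D$ matrices, absolutely summable over the words of each length. For $u=(y_0,\ldots,y_n)$ and $0\le s\le t\le n$, let
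$$\theta_{s,t}=\sum_{w\in\mathbb A^{t-s+1}}b_{w_1}(y_s)\cdots b_{w_{t-s+1}}(y_t)\,\theta_w ,$$
and define
$$v_0=(1,0,\ldots,0)^T,\qquad v_{t+1}=\sum_{s=0}^t\theta_{s,t}v_s,\qquad f_u(\theta)=\frac{(v_{n+1})_3}{(v_{n+1})_2}.\tag{3}$$
The main point is that $f_u$ is bounded on a complex neighbourhood whose size does not depend on the length of $u$.

**Proposition 1.** *Let $\lambda=\Gamma/\rho$. There is $\delta\in(0,1)$, depending only on $\Gamma$, with the following property. For every $d$, model and test function $\varphi$, there is a real array $\theta$ such that:*

*(i) the entries of $\theta_w$ have modulus at most $\sqrt d\,\sigma_w(\Gamma/\sqrt d)^{|w|}$;*

*(ii) $f_u(\theta)=\widehat\pi[u](\varphi)$ for all $u$;*

*(iii) if a complex array $\Delta$ satisfies $\sum_w\lambda^{|w|}\sum_{i,j}|(\Delta_w)_{ij}|\le\delta$, then for all $u$ the denominator of $f_u(\theta+\Delta)$ is non-zero and $|f_u(\theta+\Delta)|\le2$.*

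The first of two lemmata turns such a bound into a small linear space of functions of the record.

**Lemma 1.** *Let $(\tau_j)_{j\in\mathcal J}$ be countably many positive numbers, $0<\beta\le1/4$ and $S\ge\max(1,\sum_j\tau_j^\beta)$, with $S<\infty$. Let $\Theta\subset\prod_j[-\tau_j,\tau_j]$, and let $\mathcal O$ be its open neighbourhood of radius $2$ in $\ell^1(\mathcal J;\mathbb C)$. Suppose that each $f_u$, $u\in\mathbb U$, is holomorphic on $\mathcal O$, bounded by $2$, and real at real points.*

*Then for every $\epsilon\in(0,1)$ there is a linear space $\mathcal E$ of bounded real functions on $\mathbb U$, with*
$$\dim\mathcal E\le\exp(4S^2/\beta)\,(2/\epsilon)^{2\beta},$$
*such that for each $\theta\in\Theta$ the function $u\mapsto f_u(\theta)$ is uniformly within $\epsilon$ of an element of $\mathcal E$.*

The second provides the interpolation points.

**Lemma 2.** *Let $\mathcal E$ be an $r$-dimensional space of bounded real functions on $\mathbb U$. There are $u_1,\ldots,u_r\in\mathbb U$ and $c_j:\mathbb U\to[-2,2]$ such that $e(u)=\sum_jc_j(u)e(u_j)$ for all $e\in\mathcal E$ and $u\in\mathbb U$.*

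### 3.1. Proofs for the Interpolation Formula

*Proof of Theorem 1.* For $0<\beta\le1/4$, choose
$$d=\big\lceil(\lambda\Gamma)^2(2\Sigma_\beta)^{2/\beta}\big\rceil,\qquad\text{so that}\qquad\Sigma_\beta(\lambda\Gamma/\sqrt d)^\beta\le\tfrac12 .$$
Let $\Theta$ be the set of arrays given by Proposition 1 for all models and test functions. Use as coordinates the entries of $2\delta^{-1}\lambda^{|w|}\theta_w$. By (i), these are bounded by
$$\tau_{w,i,j}=2\delta^{-1}\sqrt d\,\sigma_w(\lambda\Gamma/\sqrt d)^{|w|},$$
and
$$\sum_{w,i,j}\tau_{w,i,j}^\beta\le D^2(2\sqrt d/\delta)^\beta\sum_{m\ge1}2^{-m}\le Cd^3 .$$
The numerator and denominator in (3) are polynomials in finitely many continuous linear functionals on $\ell^1$. By (iii), the hypotheses of Lemma 1 hold.

Apply the lemma with $\epsilon=\varepsilon^2$, and adjoin the constant functions to $\mathcal E$. The resulting dimension $r$ satisfies
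$$\log r\le Cd^6/\beta+4\beta\Lambda .\tag{4}$$
The first term does not depend on $\varepsilon$. Letting $\beta$ tend to zero slowly enough therefore gives $\log r=o(\Lambda)$. If $\mathbb Y$ is finite, then $\Sigma_\beta\le\Gamma|\mathbb Y|$. The choice $\beta=24\log(2\Gamma|\mathbb Y|)/\log\Lambda$ gives $d^6\le C\sqrt\Lambda$, and (4) becomes $\log r\le C\Lambda/\log\Lambda$.

Take $u_j$ and $c_j$ from Lemma 2. Since $1\in\mathcal E$, we have $\sum_jc_j=1$. For each model and test function, $u\mapsto\widehat\pi[u](\varphi)$ is within $\varepsilon^2$ of an element of $\mathcal E$, and the formula is exact on $\mathcal E$. Hence, for small $\varepsilon$,
$$\Big|\widehat\pi[u](\varphi)-\sum_jc_j(u)\widehat\pi[u_j](\varphi)\Big|\le(1+2r)\varepsilon^2\le\varepsilon/2 .$$
Finally, replace each $u_j$ that is longer than $n_*$ by its last $n_*$ symbols. By Theorem 5 in the Appendix, this adds an error of at most $4r\rho^{2(n_*-1)}$. That is below $\varepsilon/2$ for some $n_*\le C\Lambda$. ∎

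*Proof of Proposition 1.* In this proof, constants depend only on $\Gamma$, and in particular not on $d$. Functions carry the norm of complex $L^2(\nu)$, vectors the Euclidean norm, and operators the operator norm. Bounded functions act by multiplication.

*Construction.* The operator $(Pf)(x')=\int f(x)k(x,x')\nu(\mathrm dx)$ has Hilbert–Schmidt norm at most $\Gamma$. Write its real singular value decomposition as $Pf=\sum_i\varsigma_i\,\nu(\psi_if)\,\phi_i$, with $\varsigma_1\ge\varsigma_2\ge\cdots$, padded with zero terms if necessary. Define $U:\mathbb C^D\to L^2(\nu)$ and $V:L^2(\nu)\to\mathbb C^D$ by
$$Uz=z_1p_0+\sum_{i=1}^dz_{i+3}\,\varsigma_i\phi_i,\qquad Vf=\big(0,\nu(f),\nu(\varphi f),\nu(\psi_1f),\ldots,\nu(\psi_df)\big)^T .$$
Then $\|U\|\le2\Gamma$ and $\|V\|\le2$, and $R=P-UV$ has norm $\varsigma_{d+1}\le\Gamma/\sqrt d$. For $w\in\mathbb A^m$, set
$$\theta_w=V\,G_{w_m}R\,G_{w_{m-1}}R\cdots R\,G_{w_1}U .$$
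The columns of $U$ have norm at most $\Gamma$ and the rows of $V$ have norm at most $1$. This proves (i). By Assumption 2, $\theta_{s,t}=Vg_tR\cdots Rg_sU$.

Now run (3) with $\theta+\Delta$ in place of $\theta$, and define
$$\zeta_t=\sum_{s=0}^t\Delta_{s,t}v_s,\qquad q_0=Uv_0=p_0,\qquad q_{t+1}=Rg_tq_t+Uv_{t+1}.$$
Unrolling the last recursion gives $Vg_tq_t=\sum_{s\le t}\theta_{s,t}v_s$. Consequently
$$v_{t+1}=Vg_tq_t+\zeta_t,\qquad q_{t+1}=Pg_tq_t+U\zeta_t .\tag{5}$$
If $\Delta=0$, then $q_t$ is the unnormalised prediction density. So $f_u(\theta)=\nu(\varphi g_nq_n)/\nu(g_nq_n)$, which proves (ii).

*Normalisation and contraction.* Divide $q_t$, $v_t$ and $\zeta_{t-1}$ by $\prod_{s<t}\pi_s(g_s)$, and divide $g_t$ by $\pi_t(g_t)$, keeping the same symbols. This preserves (5) and the ratio in (3). Now $g_t\le\Gamma^2$, and the density $p_t$ of $\pi_t$ satisfies $\nu(g_tp_t)=1$ and $Pg_tp_t=p_{t+1}$. Since $\|\Delta_{s,t}\|\le\delta\lambda^{-(t-s+1)}$ and each normalising factor is at least $\Gamma^{-1}$,
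$$\|\zeta_t\|\le\delta\sum_{s=0}^t\rho^{t-s+1}\|v_s\| .\tag{6}$$

Let $P_{s,t}=(Pg_{t-1})\cdots(Pg_s)$, with $P_{t,t}$ the identity, and let $\Pi_tf=f-\nu(f)p_t$. We claim that
$$\|\Pi_tP_{s,t}\|\le C\rho^{t-s}.\tag{7}$$
This is clear for $s=t$. For $s<t$, the kernel of $P_{s,t}$ is $H(x)p^x(x')$. Here $p^x$ is the prediction density at time $t$ of the filter started from $\delta_x$ at time $s$, and $H=g_sK(\psi)$ for a positive function $\psi$. We have $\sup H/\inf H\le\Gamma^4$ and $\pi_s(H)=1$, so $H\le\Gamma^4$. Both $p^x$ and $p_t$ take values in $[0,\Gamma]$, so Theorem 5 gives $\|p^x-p_t\|^2\le2\Gamma\rho^{2(t-s)}$. The identity
$$\Pi_tP_{s,t}f=\int f(x)H(x)(p^x-p_t)\,\nu(\mathrm dx)$$
now proves (7).

*Induction.* Put $m_t=\nu(q_t)$. We show that, for small $\delta$ and every $t$,
$$m_s\ne0\ \text{ and }\ \|v_s\|\le3\Gamma^3|m_s|\quad(s\le t),\qquad|m_s|\le\rho^{-1/2}|m_{s+1}|\quad(s<t).\tag{8}$$
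This holds at $t=0$. Assume it at some $t\le n$. By (6), $\|\zeta_s\|\le C\delta|m_s|$ for $s\le t$. By (5), $q_t=p_t+\sum_{s<t}P_{s+1,t}U\zeta_s$. Applying $\Pi_t$ and using (7) and (8), we obtain
$$\|q_t-m_tp_t\|\le C\delta\sum_{s<t}\rho^{t-s-1}\rho^{-(t-s)/2}|m_t|\le C\delta|m_t| .$$
Substitute this in (5) and use $\nu(Pf)=\nu(f)$. The result is
$$\|v_{t+1}/m_t-Vg_tp_t\|\le C\delta,\qquad|m_{t+1}/m_t-1|\le C\delta ,\tag{9}$$
with $C$ independent of $t$ and $\delta$. Since $\|Vg_tp_t\|\le2\Gamma^3$, a sufficiently small $\delta$ gives (8) at $t+1$.

The second and third coordinates of $Vg_np_n$ are $1$ and $\widehat\pi_n(\varphi)$. Thus (9) at $t=n$ proves (iii), provided that $C\delta\le1/3$. ∎

*Proof of Lemma 1.* Put
$$\gamma=\frac\beta{1-\beta}\le\frac13,\qquad\varrho_j=\frac{\tau_j^\beta}S,\qquad x_j=\frac{\tau_j}{\varrho_j},\qquad\omega_j=\min\{x_j,\tfrac14\}.$$
Then $\sum_j\varrho_j\le1$ and $\sum_jx_j^\gamma\le S^{1+\gamma}\le S^2$.

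Cut $[-\tau_j,\tau_j]$ into $\lceil4x_j\rceil$ equal intervals, each of half-length at most $\varrho_j\omega_j$. If $4x>1$, then
$$\log\lceil4x\rceil\le\log(8x)\le(8x)^\gamma/\gamma\le2x^\gamma/\gamma .$$
The product set is therefore divided into at most $\exp(2S^2/\gamma)$ boxes.

Consider a box that meets $\Theta$, with centre $\theta'$. This centre is within $1/4$ of $\Theta$ in $\ell^1$, so the closed polydisc about $\theta'$ with radii $\varrho_j$ lies in $\mathcal O$. For a finitely supported multi-index $\alpha$, let $t_\alpha(u)$ be the Taylor coefficient of $f_u$ at $\theta'$. It is real, and Cauchy's estimate gives $|t_\alpha(u)|\le2\varrho^{-\alpha}$. For $\theta$ in the box,
$$f_u(\theta)=\sum_\alpha t_\alpha(u)(\theta-\theta')^\alpha,\qquad|t_\alpha(u)(\theta-\theta')^\alpha|\le2\omega^\alpha .$$
Indeed, the expansion holds when $\theta-\theta'$ is finitely supported. It extends to the whole box by continuity in $\ell^1$ and dominated convergence, because
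$$W:=\sum_\alpha(\omega^\alpha)^\gamma=\prod_j\frac1{1-\omega_j^\gamma}\le\exp\Big(\frac{\sum_j\omega_j^\gamma}{1-4^{-\gamma}}\Big)\le\exp(S^2/\gamma).$$
The last step uses $1-4^{-\gamma}\ge\gamma$ for $0\le\gamma\le1/2$.

Define $\eta$ by $2W\eta^{1-\gamma}=\epsilon$, and keep the indices with $\omega^\alpha\ge\eta$. The discarded terms sum to at most $\epsilon$. The number of indices kept is at most
$$W\eta^{-\gamma}=W(2W/\epsilon)^{\gamma/(1-\gamma)}\le W^2(2/\epsilon)^{2\beta},$$
since $\gamma/(1-\gamma)\le2\beta\le1/2$. Let $\mathcal E$ be the span of the retained functions $t_\alpha$ over all boxes that meet $\Theta$. As $\gamma\ge\beta$, the dimension bound follows. ∎

*Proof of Lemma 2.* For a basis $e_1,\ldots,e_r$ of $\mathcal E$, the supremum of $|\det(e_i(u_j))|$ over $u_1,\ldots,u_r$ is finite and positive. Choose points that attain at least half of it, and solve $e_i(u)=\sum_jc_j(u)e_i(u_j)$, $1\le i\le r$. By Cramer's rule, $|c_j(u)|\le2$. ∎

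## 4. Complexity Theorem

**Theorem 2.** *Under Assumptions 1–3 and for small $\varepsilon$, the parameters of Algorithm 2 can be chosen, independently of the model, so that*
$$\mathbb E\Big[\sup_{u\in\mathbb U}\big|\mu[u](\varphi)-\widehat\pi[u](\varphi)\big|^2\Big]\le\varepsilon^2\tag{10}$$
*for every test function $\varphi$, at total cost at most $\varepsilon^{-\max(2,\kappa)-o(1)}$. If $\mathbb Y$ is finite, the total cost is at most*
$$\varepsilon^{-\max(2,\kappa)}\exp(C\Lambda/\log\Lambda).$$

In view of Theorem 1, it is enough to control the MLBPF on records of logarithmic length. On such records the total variation of the particle system stays bounded if the coarsest level has an error of the order of the inverse length.

**Lemma 3.** *There is a constant $C_0\ge1$ with the following property. Let $\ell_0=\lceil\log_2(C_0n_*)\rceil$ and $L\ge\ell_0$. On every record $u$ of length at most $n_*$, the output $\mu$ of Algorithm 1 satisfies*
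$$\mathbb E|\mu(\varphi)-\widehat\pi[u](\varphi)|^2\le Cn_*(n_*^2+L)\,4^{-L}$$
*for all test functions. The cost is at most $3n_*(L+1)2^{\max(2,\kappa)L}$.*

*Remark 3.* In (10) the supremum over all times and all data is inside the expectation, so (10) is stronger than (1). In particular, the recurrent failures of the BPF described in [7] do not occur.

### 4.1. Proofs for the Complexity Theorem

*Proof of Theorem 2.* Apply Theorem 1 with $\varepsilon/2$. Then apply Lemma 3 with $n_*\le C\Lambda$ and $L=\lceil\log_2(r\Lambda^2/\varepsilon)\rceil$. For small $\varepsilon$ we have $\ell_0\le L\le C\Lambda$, and each $\mu^j(\varphi)$ has root mean square error at most $C\Lambda^{3/2}2^{-L}\le\varepsilon/(4r)$. Since
$$\sup_u|\mu[u](\varphi)-\widehat\pi[u](\varphi)|\le\frac\varepsilon2+2\sum_{j=1}^r|\mu^j(\varphi)-\widehat\pi[u_j](\varphi)|,$$
Minkowski's inequality gives (10). The total cost is at most $Cr\Lambda^2(r\Lambda^2/\varepsilon)^{\max(2,\kappa)}$, and the bounds on $r$ complete the proof. ∎

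*Proof of Lemma 3.* A particle of level $\ell$ costs at most $3\cdot2^{\kappa\ell}$ per step, which gives the cost bound.

Divide $g_t$ and all $g_t^\ell$ by $\pi_t(g_t)$. This does not change the output. Put $\widetilde g_t=\sum_\ell|\Delta g_t^\ell|$. By Assumption 3,
$$\|g_t^L-g_t\|_{L^2(\nu)}\le C2^{-L},\qquad\|\widetilde g_t-g_t\|_{L^2(\nu)}\le C2^{-\ell_0}.$$
Define $M_t\psi=K(g_t\psi)$, and define $M_t^L$ and $\widetilde M_t$ in the same way from $g_t^L$ and $\widetilde g_t$. For $t=0$, read $K$ as the kernel that sends a single dummy point at time $-1$ to $\pi_0$. We use the operator norm on bounded functions. Since the densities are at most $\Gamma$,
$$\|M^L_t-M_t\|\le C2^{-L},\qquad\|\widetilde M_t-M_t\|\le C2^{-\ell_0}.$$

We have $M_0\cdots M_t\varphi=\widehat\pi_t(\varphi)$. For $s\ge1$, the function $M_s\cdots M_t1$ has mean $1$ under $\widehat\pi_{s-1}$, and its values differ by a factor of at most $\Gamma^2$. Hence $\|M_s\cdots M_t\|\le\Gamma^2$. If every factor is perturbed by at most $e$, expanding the product shows that it changes by at most $\Gamma^2((1+\Gamma^2e)^{n_*}-1)$. For large $C_0$ it follows that
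$$\|M^L_s\cdots M^L_t-M_s\cdots M_t\|\le Cn_*2^{-L}\le1,\qquad\|\widetilde M_s\cdots\widetilde M_t-M_s\cdots M_t\|\le1 .\tag{11}$$

As in [12], we follow the measure $\eta_t=\sum_i|W_t^i|\delta_{\xi_t^i}$ together with $\gamma_t$. Both equal the unit mass at time $-1$. Given the past, $\gamma_t(\psi)$ and $\eta_t(\psi)$ have means $\gamma_{t-1}(M_t^L\psi)$ and $\eta_{t-1}(\widetilde M_t\psi)$. The particles are conditionally independent with densities at most $\Gamma$, so both conditional variances are at most
$$\Gamma A_{t-1}^2\|\psi\|_\infty^2\sum_\ell\frac{\|\Delta g_t^\ell\|^2_{L^2(\nu)}}{N_\ell}\le CA_{t-1}^2\|\psi\|_\infty^2\,\upsilon,\qquad\upsilon:=(4^{\ell_0}+L)4^{-L}.$$
The sequences $s\mapsto\gamma_s(M^L_{s+1}\cdots M^L_t\varphi)$ and $s\mapsto\eta_s(\widetilde M_{s+1}\cdots\widetilde M_t1)$ are martingales. Together with (11), this gives $\mathbb EA_t\le2$ and
$$\operatorname{Var}A_t+\operatorname{Var}\gamma_t(\varphi)\le C_1\upsilon\sum_{s=0}^t\mathbb EA_{s-1}^2 .$$

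The output has norm at most $6$, so its error never exceeds $7$. Also $\upsilon\le C(n_*^2+L)4^{-L}$. The lemma is therefore trivial unless $5C_1n_*\upsilon\le1$. In that case, induction gives $\mathbb EA_t^2\le5$ for all $t\le n$, and hence
$$\operatorname{Var}A_n+\mathbb E|\gamma_n(\varphi)-\widehat\pi_n(\varphi)|^2\le C(n_*\upsilon+n_*^24^{-L}).\tag{12}$$
By Chebyshev's inequality, the event $\{A_n\le3,\ \gamma_n(1)\ge1/2\}$ fails with probability at most a constant times the right side of (12). On this event the safeguard is inactive, and the error is at most $2|\gamma_n(\varphi-\widehat\pi_n(\varphi))|$. Applying (12) to $(\varphi-\widehat\pi_n(\varphi))/2$ completes the proof. ∎

## 5. Lower Bounds

In this section $\mathbb X=[0,1)$, $\mathbb Y=\{-1,1\}$ and $\Gamma>1$ is arbitrary. The algorithm may read the whole record in advance. We write $\mathcal N$ for the supremum, over the class, of its expected number of likelihood evaluations. Simulations are not counted in $\mathcal N$.

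**Theorem 3.** *There is $s=s(\Gamma)>0$, with $s(\Gamma)\to\infty$ as $\Gamma\to\infty$, such that the following holds. For small $\varepsilon$ and large $T$, there is a record of length $T$ on which every $\varepsilon$-accurate algorithm with non-negative outputs has*
$$\mathcal N\ge c\,\varepsilon^{-2}\min(T,\varepsilon^{-s}).$$

Thus the negative weights in Theorem 2 cannot be avoided. For $\kappa\le2$, neither can the subpolynomial factor.

**Theorem 4.** *For small $\varepsilon$ there is a record of length $\varepsilon^{-o(1)}$ on which every $\varepsilon$-accurate algorithm has*
$$\mathcal N\ge\varepsilon^{-2}\exp(c\Lambda/\log\Lambda),$$
*and worst-case expected cost at least $c\,\varepsilon^{-\kappa}$.*

Combining Theorems 2 and 4 gives the following.

**Corollary 1.** *The least worst-case expected cost of being $\varepsilon$-accurate on all records is $\varepsilon^{-\max(2,\kappa)+o(1)}$. If $\kappa\le2$, it is $\varepsilon^{-2}\exp(\Theta(\Lambda/\log\Lambda))$.*

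Both proofs use finite models in which the likelihood reveals a sign $z$, while an invisible coordinate $h$ retains a faint memory of past signs. The algorithm cannot tell which function of the past is remembered, so its weights must reproduce all the candidates at once.

In Theorem 3, this forces the last $m$ ancestral signs to have weighted means close to $\vartheta y_{n-1},\ldots,\vartheta y_{n-m}$, for a constant $\vartheta>0$. For independent fair signs, the signed weight $1+\vartheta\sum_jy_{n-j}z_{n-j}$ achieves this with second moment $1+\vartheta^2m$. Non-negative weights must instead put substantial mass on ancestries that are strongly correlated with the record, and each ancestry is of use at only a few times.

To formalise this, call an algorithm *blind* if it sees particles only as serial numbers, calls $K$ and $g$ only at particles already drawn, and returns weights $w_{n,i}$ on those particles.

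**Lemma 4.** *Let $\mathbb S$ be a finite set. Suppose that an algorithm on $[0,1)$ is $\varepsilon$-accurate on a record. Then there is one blind algorithm that is $2\varepsilon$-accurate on that record for all models on $\mathbb S$ in the class with $\pi_0=\nu$ uniform and $g^\ell=g$. It makes at most $\mathcal N+1$ evaluations in expectation. Its weights are non-negative if the original outputs are.*

### 5.1. Proofs for the Lower Bounds

We first describe the construction common to both theorems. Let $\vartheta=\min\{1/2,1-1/\Gamma\}$. The state is $(z,\tilde z,h)\in\{-1,1\}^2\times\mathbb H$ with $\mathbb H$ finite, the initial law is uniform, and $g^\ell=g=1+\vartheta zy$. In a transition, the new $z$ and $\tilde z$ are fresh fair signs. The new $h$ is drawn independently of them from a law that depends on the old $(z,h)$. Only this law varies between models. Given a record, the signs $z$ at times $t\le n$ are independent with means $\vartheta y_t$.

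By Lemma 4, we may consider a blind $2\varepsilon$-accurate algorithm. Let $\mathcal T$ be its transcript, including its own randomness. The only answers it receives are the signs $z_i$ of evaluated particles. Hence *the law of $\mathcal T$ does not depend on the dynamics of $h$*. Given $\mathcal T$, all $\tilde z_i$ and all unevaluated $z_i$ are independent fair signs, and the $h_i$ evolve along the genealogy from uniform values at the roots.

Let $\widehat z_i=\mathbb E[z_i\mid\mathcal T]$, which is $z_i$ for an evaluated particle and $0$ otherwise. Write $i[j]$ for the ancestor of $i$ that lies $j$ generations back. The test function $\tilde z$ has filter mean zero, so accuracy implies
$$\mathbb E\sum_iw_{n,i}^2\le4\varepsilon^2 .\tag{13}$$

*Proof of Theorem 3.* *The models.* Let $\mathbb H$ be the set of $q$th roots of unity. If $\Gamma\ge3$, take $q=\lfloor\Gamma\rfloor$ and $\alpha=1-1/\Gamma$. Otherwise take $q=3$ and $\alpha=(1-1/\Gamma)/2$. Put $\chi_0=\alpha\cos(\pi/q)$.

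The convex hull of $\mathbb H$ contains the disc of radius $\cos(\pi/q)$. Mixing with the uniform law shows that every complex number of modulus at most $\chi_0$ is the mean of a law on $\mathbb H$ whose density lies in
$$[1-\alpha,\ 1+\alpha(q-1)]\subset[\Gamma^{-1},\Gamma].$$
Let $\chi=\chi_0^2$ and $b=\chi_0-\chi_0^2$. For each complex $\omega$ with $|\omega|=1$, we thus obtain a model in the class in which the new $h$ has conditional mean $\chi\omega h+bz$. Set
$$s=\frac{\vartheta^8}{512\log(1/\chi)} .$$
As $\Gamma\to\infty$ we have $\vartheta=1/2$ and $\chi\to1$, so $s\to\infty$.

*The record.* By considering an initial segment, we may assume that $T\le\varepsilon^{-s}$. Let $m=\lceil256\,\vartheta^{-8}\log T\rceil$. Then $m\le T/2$ for large $T$, and $\chi^m\ge\chi\sqrt\varepsilon$. For $m\le n<T$, put
$$e_n=y_n\,(y_{n-1},\ldots,y_{n-m})\in\{-1,1\}^m .$$
For a uniformly random record and $n\ne n'$, the $m$ products $y_{n-j}y_{n'-j}$ are independent fair signs. By Hoeffding's inequality, $|\langle e_n,e_{n'}\rangle|$ exceeds $\vartheta^4m/8$ with probability at most $2e^{-\vartheta^8m/128}\le2T^{-2}$. There are fewer than $T^2/2$ pairs, so we can fix a record with
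$$|\langle e_n,e_{n'}\rangle|\le\vartheta^4m/8\qquad(n\ne n').\tag{14}$$

*Matching the ancestry.* Let $v_{i,j}=\widehat z_i\widehat z_{i[j]}$, with the value $0$ if $i[j]$ does not exist, and let $v_i=(v_{i,1},\ldots,v_{i,m})$. In the model indexed by $\omega$,
$$\mathbb E[z_ih_i\mid\mathcal T]=b\sum_{j\ge1}(\chi\omega)^{j-1}v_{i,j},\qquad\widehat\pi_n(zh)=b\,\vartheta^2\sum_{j=1}^n(\chi\omega)^{j-1}y_ny_{n-j}.$$
Apply accuracy to the real and imaginary parts of $zh$, and use Jensen's inequality conditionally on $\mathcal T$. Since the law of $\mathcal T$ does not depend on $\omega$, we may then average over the unit circle. Parseval's identity, with all but the first $m$ coefficients discarded, gives
$$\mathbb E\Big|\sum_iw_{n,i}v_i-\vartheta^2e_n\Big|^2\le\frac{8\varepsilon^2}{b^2\chi^{2m}}\le C\varepsilon .\tag{15}$$

*Counting.* Let $S_n=\{i:\langle v_i,e_n\rangle\ge\vartheta^2m/2\}$. All particles in $S_n$ have been evaluated. The weights are non-negative and $\mathbb E\sum_iw_{n,i}\le1+2\varepsilon$, so (15) implies
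$$\vartheta^2-C\sqrt\varepsilon\le\mathbb E\sum_iw_{n,i}\frac{\langle v_i,e_n\rangle}m\le\mathbb E\sum_{i\in S_n}w_{n,i}+\frac{\vartheta^2}2(1+2\varepsilon).$$
For small $\varepsilon$, the expected weight of $S_n$ is therefore at least $\vartheta^2/4$. By (13) and the Cauchy–Schwarz inequality, $\mathbb E|S_n|\ge\vartheta^4/(64\varepsilon^2)$.

Suppose that particle $i$ lies in $J$ of the sets $S_n$. Since $|v_i|^2\le m$, (14) gives
$$\Big(\frac{J\vartheta^2m}2\Big)^2\le m\,\Big|\sum_{n:\,i\in S_n}e_n\Big|^2\le m\Big(Jm+\frac{J^2\vartheta^4m}8\Big),$$
so $J\le8\vartheta^{-4}$. Summing over $m\le n<T$, the expected number of evaluated particles is at least $\vartheta^8T/(1024\,\varepsilon^2)$. Lemma 4 completes the proof. ∎

*Proof of Theorem 4.* Let $m=\lfloor\Lambda/(2\log\Lambda)\rfloor$, $\mathbb H=\{-1,1\}^m$ and $\alpha=\vartheta/(2m)$. For $S\subset\{1,\ldots,m\}$, let the coordinates of the new $h$ be conditionally independent, the $j$th having mean
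$$\alpha\,h^{(j+1)}z^{\mathbb I[j\in S]},\qquad\text{where }h^{(m+1)}:=1 .\tag{16}$$
The transition density lies between $(1-\alpha)^m\ge1-\vartheta$ and $(1+\alpha)^m\le1+\vartheta$, so the model is in the class.

Let $I$ be the set of particles with at least $m$ ancestors. Iterating (16) gives, for $n\ge m$,
$$\mathbb E[z_ih_i^{(1)}\mid\mathcal T]=\alpha^m\,\mathbb I[i\in I]\,\widehat z_i\prod_{j\in S}\widehat z_{i[j]},\qquad\widehat\pi_n(zh^{(1)})=\alpha^m\vartheta y_n\prod_{j\in S}\vartheta y_{n-j}.$$
Hence, for every $S$ and under one and the same law of $\mathcal T$,
$$\Big|\mathbb E\sum_{i\in I}w_{n,i}\,\widehat z_i\prod_{j\in S}\widehat z_{i[j]}-\vartheta y_n\prod_{j\in S}\vartheta y_{n-j}\Big|\le2\varepsilon\alpha^{-m}.$$
Multiply by $y_n\prod_{j\in S}\vartheta y_{n-j}$ and sum over $S$. With
$$F_{n,i}=y_n\widehat z_i\prod_{j=1}^m(1+\vartheta y_{n-j}\widehat z_{i[j]}),$$
we obtain
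$$\mathbb E\sum_{i\in I}w_{n,i}F_{n,i}\ge\vartheta(1+\vartheta^2)^m-2\varepsilon(2/\alpha)^m\ge\frac\vartheta2(1+\vartheta^2)^m ,$$
because $(2/\alpha)^m\le\Lambda^m\le\varepsilon^{-1/2}$ for small $\varepsilon$. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{i\in I}F_{n,i}^2\ge\frac{\vartheta^2(1+\vartheta^2)^{2m}}{16\,\varepsilon^2}.\tag{17}$$

Form the record by concatenating all words in $\{-1,1\}^m$, each followed by the symbol $1$. Its length is $(m+1)2^m=\varepsilon^{-o(1)}$. Average (17) over the $2^m$ positions $n$ of these extra symbols. The average of $F^2_{n,i}$ is
$$\widehat z_i^{\,2}\prod_{j=1}^m\big(1+\vartheta^2\widehat z_{i[j]}^{\,2}\big)\le(1+\vartheta^2)^m\,\widehat z_i^{\,2}.$$
So the expected number of evaluated particles is at least $\vartheta^2(1+\vartheta^2)^m/(16\varepsilon^2)$. With Lemma 4, this proves the first claim.

For the second claim, let the signal be i.i.d. uniform on $[0,1)$, and let $z(x)=\pm1$ on the two halves. Consider the two likelihoods $1\pm4\varepsilon z(x)y$. In both models take $g^\ell=1$ if $2^{-\ell}\ge4\varepsilon$, and $g^\ell=g$ otherwise. The two values of $\widehat\pi_0(z)$ differ by $8\varepsilon$. The two runs can be coupled to agree unless a level with $2^{-\ell}<4\varepsilon$ is called. When they agree, the squared errors add up to at least $32\varepsilon^2$. Such a call therefore has probability at least $15/16$, and it costs at least $(4\varepsilon)^{-\kappa}$. ∎

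*Proof of Lemma 4.* Divide $[0,1)$ into $M|\mathbb S|$ equal cells. Colour them uniformly at random with the elements of $\mathbb S$, using each colour $M$ times, and let $\tau(x)$ be the colour at $x$. A model on $\mathbb S$ lifts to the model on $[0,1)$ with uniform initial law, transition density $k(\tau(x),\tau(x'))$ and likelihood $g(\tau(x),y)$. The lifted model belongs to the class, and its filter at $\varphi\circ\tau$ equals the original filter at $\varphi$.

The blind algorithm runs the given algorithm and keeps a table that attaches one particle to each cell used so far.

- When a point in an unused cell is mentioned, in a call or in an output, it attaches a new particle drawn from $\pi_0$.
- When a draw is requested, it makes the corresponding draw, attaches the new particle to a uniformly chosen unused cell, and reports a uniform point of that cell.
- Evaluations and output weights are passed to the attached particles, with weights in the same cell added.

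At most $3Q$ cells are used. Compare this with a run on the randomly lifted model, revealing the colours of cells as they are used. Given the past, the colour of a newly mentioned cell can be coupled with a uniform colour, except with probability $3Q/M$. A requested draw has the correct law of colour, and falls in a used cell with probability at most $3Q/M$. Otherwise it is, by symmetry, uniform on the unused cells.

The two runs can thus be coupled to agree except with probability $9Q^2/M$, uniformly over the models on $\mathbb S$. Errors are bounded by $Q+1$ and numbers of calls by $Q$, so it suffices to take $M$ large. ∎

## 6. Conclusions

Under Assumptions 1–3, a bootstrap algorithm need not keep paying for new observations. The particles from $\varepsilon^{-o(1)}$ short runs of the MLBPF suffice for all times and all data, and the resulting cost exponent is optimal. This depends on negative weights. Without them, the number of likelihood evaluations must grow linearly over a polynomially long horizon.

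### 6.1. Arithmetic and constants

Our results concern calls to the model. They do not bound the arithmetic needed to find the records $u_j$ or to evaluate the coefficients $c_j$. For finite $\mathbb Y$, forgetting allows the coefficients to be stored in a table of size polynomial in $1/\varepsilon$, common to all models, and an estimate of a fixed integral then takes one look-up and $r$ multiplications. The constants in (4) are very large. We have made no numerical experiments and do not claim that the construction is practical as it stands. The best exponent $s$ in Theorem 3 and the sharp constant in Corollary 1 remain open.

### 6.2. The mixing assumption

The upper bound on $k$ is used both for forgetting and to make the transition operator Hilbert–Schmidt. It cannot simply be dropped. In the proof of Theorem 4, let the new $h$ equal $(h^{(j+1)}z^{\mathbb I[j\in S]})_{j\le m}$ with probability $\vartheta$, and be uniform otherwise. Then $k\ge1-\vartheta\ge\Gamma^{-1}$, and (16) holds with $\alpha=\vartheta$. The proof uses only these conditional means, so it now allows $m$ of order $\Lambda$ and gives $\mathcal N\ge\varepsilon^{-2-c}$. Under a lower bound on $k$ alone, even signed weights therefore incur a polynomial loss.

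## Appendix: Forgetting of the filter

We use the following standard result; see [5, 6].

**Theorem 5.** *Under Assumption 1, start the filter recursion at time $s$ from two arbitrary prediction laws, with the same observations. At every time $t\ge s$, the two prediction laws differ in norm by at most $2(1-\Gamma^{-2})^{t-s}$. The same holds for the two filtering laws.*

*Proof.* Condition on the observations up to time $t-1$, or up to time $t$. The signal is then an inhomogeneous Markov chain whose transitions do not depend on its initial law. Each transition has the form
$$\frac{k(x,x')\psi(x')\,\nu(\mathrm dx')}{K(\psi)(x)}\ge\Gamma^{-2}\,\frac{\psi(x')\,\nu(\mathrm dx')}{\nu(\psi)}$$
for some positive $\psi$. Two copies can therefore be made to meet with probability at least $\Gamma^{-2}$ at each step. ∎
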